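# Informed Hypergraphon Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypergraphon has one coordinate for every nonempty proper subset of a hyperedge, but the hypergraphon mean field game of Cui, KhudaBukhsh and Koeppl integrates out all except the vertex coordinates. We ask whether the other coordinates have any strategic meaning. They do as soon as each agent sees its initial neighborhood mean field: they determine how the agents' observations are correlated. For hypergraphs of any uniformity, sampled from a nondegenerate Lipschitz hypergraphon, we prove that the limits of approximate Nash equilibria are exactly the equilibria of an explicit limiting game. Its signals are polynomial chaoses in public and private Gaussian noise. The observations are exact and the policies are arbitrary, so the proof requires a local limit theorem conditional on the hypergraph. We show that coordinates of every order affect equilibria macroscopically. We also find a sharp threshold for coordination on noise in a family of hypergraphons that all have the same mean field game.

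> The triangles of a random graph and a collection of independent random triples can have the same density and the same mean field limit. Agents who look at their neighbors can nevertheless behave very differently on the two networks. What they see fluctuates slightly. The fluctuations are too small to affect rewards, but agents can coordinate on them if they see sufficiently similar ones. Whether they do is decided by the part of the network limit that mean field theory discards.

## I. INTRODUCTION

Mean field games [1,2] replace a large game by the problem of a representative agent, and graphon games [3–5] extend this idea to dense networks. Cui, KhudaBukhsh and Koeppl [6] included group interactions by means of hypergraphons [7,8]. They established the existence of hypergraphon mean field equilibria (HMFE), and an approximate Nash property for policies that depend on an agent's own state.

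A 3-uniform hypergraphon has three vertex coordinates and three pair coordinates. The pair coordinates distinguish the triangles of $G(N,1/2)$, an example used in [6], from independent triples of density $1/8$. The limiting game of [6] integrates them out. Mean field limits for uncontrolled hypergraph dynamics [9] also use kernels in the vertex coordinates alone. Can a game tell such hypergraphs apart?

We make one change to the model. Before playing, each agent sees the neighborhood mean field that enters its dynamics and rewards. This quantity has a deterministic limit, so it appears to carry no information. Its fluctuations, however, are correlated across agents and can serve as a sunspot, that is, a payoff-irrelevant coordination device.

The closest work in mean field games concerns closed-loop equilibria on the complete graph [10,11]. Their limits may be random, with randomness that all agents observe. Correlated mean field equilibria [12] use a mediator, and the literature on private sunspots [13,14] takes the signal structure as given. Here the signal structure is produced by the network and has to be derived.

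Our contributions are the following. (i) We identify the limiting signal and prove convergence to it in total variation for pairs of agents, conditionally on the hypergraph. (ii) We characterize all limits of approximate Nash equilibria, with no regularity assumption on the policies. (iii) We prove that coordinates of every order matter, and we locate a sharp threshold for clique hypergraphs. To our knowledge, (i) and (ii) are new even for graphs.

Several techniques come from earlier work. Our weak limit theorem adapts the theory of generalized $U$-statistics [15–17] to rooted hypergraphs; see [18] for related limits in randomly colored dense graphs. Our Fourier estimate uses the idea of expanding a characteristic function around a linear part, as in the local limit theorems for subgraph counts [19,20]. The use of absolutely continuous information to pass to limits of equilibria goes back to Milgrom and Weber [21].

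Section II defines the games, Section III states the limit theorems, and Section IV treats examples. The proofs are in the Appendix.

*Notation. We write $\mathbb I=[0,1]$ and $[n]=\{1,\dots,n\}$. The probability measures on $E$ form $\mathcal P(E)$, and $\mu(f)$ denotes an integral. Measures on finite sets carry the $L_1$ norm. Constants $c,C>0$ do not depend on $N$.*

## II. MATHEMATICAL MODEL

Fix $k\ge2$ and put $m=k-1$. A hypergraphon is an $\mathbb I$-valued Borel function $W$ of coordinates $\alpha_S\in\mathbb I$, $\emptyset\ne S\subsetneq[k]$, that is invariant under permutations of $[k]$. The *order* of $\alpha_S$ is $|S|$.

To sample a hypergraph on $[N]$, draw independent uniform variables $\alpha_S$ for $S\subseteq[N]$, $1\le|S|\le k$. The indicator that a $k$-set $e$ is a hyperedge is
$$A_e=\mathbf 1\{\alpha_e\le W(\alpha_S:\emptyset\neq S\subsetneq e)\}.$$
We call $\alpha_i$ the *label* of agent $i$. Conditioning on the hypergraph means conditioning on all $\alpha_S$, and is written $\mathbb E_H$. For $B\subseteq e$ with $|B|=r+1$, define the marginals
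$$w_r[B]=\mathbb E[A_e\mid\alpha_S,\ S\subseteq B],\qquad \overline W(\alpha_1,\dots,\alpha_k)=\mathbb E[A_{[k]}\mid\alpha_1,\dots,\alpha_k].$$
In particular $w_m[e]=A_e$. The limiting game of [6] depends on $W$ only through $\overline W$.

**Assumption 1.** $W$ is Lipschitz. For almost every $\alpha_1$ and every $r\in[m]$, the variance of $w_r[\{1,\dots,r+1\}]$ in its top coordinate $\alpha_{[r+1]}$ has positive conditional expectation given $\alpha_1$.

**Remark 1.** Such hypergraphons are uniformly dense among the Lipschitz ones. Let $V$ be the average of all coordinates and consider $(1-\epsilon)W+\epsilon V$ for $0<\epsilon<1$. For fixed $\alpha_1$ and $r<m$, the condition fails for at most one $\epsilon$. For $r=m$ it holds because the values lie in $(0,1)$ almost everywhere. By Fubini's theorem, Assumption 1 holds for almost every $\epsilon$.

### A. Finite hypergraph game

The state space $\mathbb X$, the action space $\mathbb U$ and the horizon $T$ are finite. Initial states are i.i.d. with law $\mu_0$, whose support $\mathbb X_0$ has $q+1\ge2$ points. For $\mathbf x\in\mathbb X^N$, let
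$$\nu^{N,i}(\mathbf x)=N^{-m}\sum_{j_1,\dots,j_m}A_{\{i,j_1,\dots,j_m\}}\,\delta_{(x_{j_1},\dots,x_{j_m})},$$
where the indices are distinct and different from $i$. Put $\nu^{N,i}_t=\nu^{N,i}(\mathbf X_t)$. As in [6], the conditionally independent transitions and the objectives are
$$X^i_{t+1}\sim P_t(\cdot\mid X^i_t,U^i_t,\nu^{N,i}_t),\qquad J_i^N=\mathbb E_H\sum_{t<T}R_t(X^i_t,U^i_t,\nu^{N,i}_t),$$
with $P_t$ and $R_t$ Lipschitz in the last argument.

A *plan* assigns an action to every history $(x_0,\dots,x_t)$ of the agent's own states. Plans form a finite set $\mathbb A$. A *policy* of agent $i$ draws a plan
$$a^i\sim\pi^i(\cdot\mid X_0^i,\nu^{N,i}_0).$$
It may depend arbitrarily on $i$ and on the hypergraph. Thus each agent sees its neighborhood once and its own state at all times.

The *exploitability* $\Delta_N$ of a policy profile is the average over agents of the largest gain from a unilateral deviation. The condition $\Delta_N\to0$ is equivalent to the $(\varepsilon,p)$-Nash property of [6], for the present policies, with $\varepsilon,p\to0$. The *outcome* is the random measure
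$$M^N=\frac1N\sum_i\delta_{(\alpha_i,X^i_0,a^i)}.$$

We standardize the observation as follows. Let $1,\xi_1,\dots,\xi_q$ be an orthonormal basis of $L^2(\mu_0)$. For each nondecreasing word $\mathbf c\in[q]^r$, $1\le r\le m$, set
$$Y^i_{\mathbf c}=N^{r/2}\,\nu_0^{N,i}(\xi_{c_1}\otimes\dots\otimes\xi_{c_r}\otimes1\otimes\dots\otimes1).\tag{1}$$
There are $d=\binom{q+m}{m}-1$ such words.

Fix $x_*\in\mathbb X_0$. Let $\mathbf n^i\in\mathbb Z^d$ count the hyperedges at $i$ according to the multiset of the other $m$ initial states, omitting the multiset $\{x_*,\dots,x_*\}$. Given the degree of $i$, both $\mathbf n^i$ and $Y^i$ are affine coordinates for $\nu_0^{N,i}$. Hence $Y^i=\Sigma_N\mathbf n^i$ plus a vector determined by the hypergraph, where $\Sigma_N$ is deterministic and invertible, with $\|\Sigma_N\|=O(N^{-m/2})$. Put
$$\widetilde Y^i=Y^i+\Sigma_N\zeta^i,$$
with independent $\zeta^i$ uniform on $[0,1)^d$. No information is lost, since the agent can recover $Y^i$ from $\widetilde Y^i$.

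### B. The limiting signal

Fix an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(\mathbb I)$ consisting of bounded functions. A *diagram* $D$ consists of a vertex set $V$ with $1\le|V|\le m$, a color in $[q]$ for each vertex, and an integer $n_S\ge0$ for each $S\subseteq V\cup\{0\}$ that meets $V$. The extra point $0$ stands for the observing agent. Put $\phi_D=\prod_S\phi_{n_S}(\alpha_S)$.

Join two vertices of $V$ if they lie in a common $S$ with $n_S\ne0$. This splits $D$ into connected components. A connected diagram is *public* if $n_S=0$ whenever $0\in S$, and *private* otherwise. Isomorphisms preserve $0$, the colors and the integers.

For each isomorphism class of connected diagrams, take an independent centered Gaussian $G_D$ of variance $|\mathrm{Aut}\,D|$. The public Gaussians are shared by all agents, and each agent has its own independent copy of the private ones. For a general diagram, $G_D$ is the Wick product of the Gaussians of its components [16, Ch. 3]. An agent with label $\alpha$ receives the signal
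$$Y_{\mathbf c}=\sum_{D\text{ on }[r]\text{ with colors }\mathbf c}a_D(\alpha)\,G_D,\qquad a_D(\alpha)=\mathbb E\big[w_r[\{0,\dots,r\}]\,\phi_D\mid\alpha_0=\alpha\big].\tag{2}$$

The covariance $\mathbb E[G_DG_{D'}]$ counts the isomorphisms $D\to D'$, and isomorphic diagrams have equal coefficients. So every subseries of (2) satisfies
$$\sum a_D^2\le\mathbb E\Big(\sum a_DG_D\Big)^2\le r!\sum a_D^2.\tag{3}$$
In particular, (2) converges in $L^2$.

For example, let $\bar w(\alpha,\beta)=\int w_1(\alpha,\beta,\gamma)\,d\gamma$, where $\gamma$ is the pair coordinate. A word of length one gives
$$\int\bar w(\alpha,\beta)\,dB_\beta+\sigma(\alpha)Z,\qquad\sigma(\alpha)^2=\iint(w_1-\bar w)^2\,d\beta\,d\gamma,\tag{4}$$
with a public Brownian motion $B$ and a private standard Gaussian $Z$. The pair coordinate thus sets the amount of private noise.

The *type* of an agent is $\tau=(\alpha,X_0,Y)$, where $\alpha$ is uniform, $X_0\sim\mu_0$, and both are independent of each other and of the Gaussians. Let $\Gamma$ be the conditional law of $\tau$ given the public Gaussians. Then $Q_n=\mathbb E\,\Gamma^{\otimes n}$ is the joint law of the types of $n$ agents.

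### C. Informed hypergraphon game

Let $M\in\mathcal P(\mathbb I\times\mathbb X\times\mathbb A)$. For $z=(\alpha,x,a)$, let $X^z$ start at $x$ and follow the plan $a$ under the deterministic neighborhood mean field
$$\nu_t^\alpha=\int\overline W(\alpha,\beta_1,\dots,\beta_m)\bigotimes_{l=1}^m\mathrm{Law}(X_t^{z_l})\;M(dz_1)\cdots M(dz_m),$$
where $\beta_l$ is the label in $z_l$. This is a recursion in $t$. Let $J(z;M)$ be the expected total reward of $X^z$. If $\overline W$ is continuous, induction on $t$ shows that $J$ is jointly continuous.

A *limit policy* is a measurable map $\pi$ from types to $\mathcal P(\mathbb A)$. Its outcome and exploitability are
$$M^\pi(f)=\int\sum_af(\alpha,x,a)\,\pi(a\mid\tau)\,\Gamma(d\tau),\qquad \Delta(\pi)=\sup_{\hat\pi}\mathbb E\int J(z;M^\pi)\,(M^{\hat\pi}-M^\pi)(dz).$$

**Definition 1.** An *informed hypergraphon equilibrium* (IHE) is a limit policy with $\Delta(\pi)=0$.

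Every HMFE gives an IHE that ignores $Y$, because a signal is useless against a deterministic mean field. In general $M^\pi$ is random and is not known to the agents.

## III. THEORETICAL RESULTS

We say that a statement holds *for typical hypergraphs* if there are events of probability tending to one such that it holds along every sequence of samples taken from these events. By a diagonal argument, countably many convergences in probability hold simultaneously for typical hypergraphs.

### A. Convergence of information

For $\beta\in(0,1]$, let $i(\beta)$ be the agent whose label has rank $\lceil N\beta\rceil$. Define
$$\Gamma^N=\int_{\mathbb I}\delta_{(\beta,\,X_0^{i(\beta)},\,\widetilde Y^{i(\beta)})}\,d\beta,\qquad Q_n^N=\mathbb E_H(\Gamma^N)^{\otimes n}.$$

**Theorem 1.** *For every hypergraphon and every $n$, $Q^N_n\to Q_n$ weakly in probability. Under Assumption 1, moreover, $Q_2\ll Q_1\otimes Q_1$ and*
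$$\|Q_2^N-Q_2\|_{\mathrm{TV}}\to0\quad\text{in probability.}$$

Weak convergence does not control arbitrary policies. Agents who know the hypergraph could try to coordinate on parities or other fine features of their counts. The second statement rules this out. It needs some nondegeneracy: for constant $W$ and $k\ge3$, the signal (4) is the same for all agents, so $Q_2$ is singular and the convergence fails.

### B. Existence and approximation of equilibria

**Theorem 2.** *Under Assumption 1, an IHE exists, and the following hold for typical hypergraphs.*

*(i) Consider any policy profiles with $\Delta_N\to0$. Every subsequence has a further subsequence along which $M^N$ converges in law to $M^\pi$ for some IHE $\pi$.*

*(ii) For every IHE $\pi$, there are profiles such that $M^N$ converges in law to $M^\pi$ and no agent can gain more than $\varepsilon_N$ by deviating, where $\varepsilon_N\to0$.*

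## IV. EXAMPLES

We now show that the dependence on the higher-order coordinates is real. All hypergraphons in this section have constant vertex marginal $\overline W\equiv\rho>0$. For a given $\rho$, they therefore have the same mean field game in the sense of [6].

### A. A coordination game

Let $\kappa>0$ and $1/h\in\mathbb N$. The game $\mathsf C(\kappa,h)$ has $\mathbb X=\mathbb U=h\mathbb Z\cap[-1,1]$, horizon $T=2$, and $\mu_0$ uniform on $\{-1,0,1\}$. Its dynamics and rewards are
$$X_1^i=U_0^i,\qquad R_0=0,\qquad R_1(x,u,\nu)=\frac\kappa\rho\,x\int x_1\,\nu(dx_1,\dots,dx_m)-\frac{x^2}2.$$
Each agent wants to play $\kappa$ times the mean action of its neighbors. The initial states do not enter the rewards. Only the action at time $0$ matters, so our policies include all feedback from $(X_t^i,\nu_t^{N,i})$.

We measure coordination on noise by the standard deviation $\mathrm{sd}(\bar U)$ of $\bar U=\frac1N\sum_iU^i_0$, given the hypergraph. For the policies of [6], it is at most $N^{-1/2}$.

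### B. Clique hypergraphs

Let $k\ge3$ and $\rho\le p^{\binom k2}\le1$, and put
$$W_p=\rho\,p^{-\binom k2}\prod_{|S|=2}\mathbf 1\{\alpha_S\le p\}.$$
Its samples are the $k$-cliques of $G(N,p)$, thinned to density $\rho$. These hypergraphons do not satisfy Assumption 1, and we treat them directly.

**Theorem 3.** *Consider $\mathsf C(\kappa,h)$ on typical hypergraphs sampled from $W_p$.*

*(i) If $\kappa p<1$, all profiles with $\Delta_N\to0$ satisfy*
$$\limsup_N\mathrm{sd}(\bar U)\le\frac h{2(1-\kappa p)}.$$

*(ii) If $\kappa p>1$, there are $c,h_0>0$, depending only on $\kappa$ and $p$, such that for $h\le h_0$ there are exact pure Nash equilibria with $\liminf_N\mathrm{sd}(\bar U)\ge c$.*

As the action grid is refined, the threshold is exactly $\kappa p=1$. Take $k=3$, $\rho=1/8$, $\kappa=3/2$ and small $h$. On independent triples ($p=1$), the population can coordinate on noise. On the triangles of $G(N,1/2)$, the standard deviation is asymptotically at most $2h$ in every approximate equilibrium.

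### C. Coordinates of every order

**Theorem 4.** *For each $k\ge3$ there are $c,\kappa,h>0$ with the following property. For every $2\le s\le k-1$ and $\epsilon>0$, there are hypergraphons $W,W'$ that satisfy Assumption 1, have constant vertex marginal, and coincide once the coordinates of order $s$ are integrated out, such that in $\mathsf C(\kappa,h)$:*

*(i) typical samples of $W$ have exact pure Nash equilibria with $\liminf_N\mathrm{sd}(\bar U)\ge c$;*

*(ii) on typical samples of $W'$, all profiles satisfy $\limsup_N\mathrm{sd}(\bar U)\le\epsilon$.*

For $\epsilon<c$, Theorem 2 shows that $W$ and $W'$ have different IHE outcomes. No order of coordinates can therefore be integrated out of the limiting game.

## V. CONCLUSION

The vertex marginal of a hypergraphon determines how agents affect one another. The higher-order coordinates govern what they can infer about one another, and this changes the equilibria macroscopically.

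We have treated one layer, a finite horizon and a single observation of the neighborhood. With repeated observation, agents can also signal through their states, and we do not know the resulting limit. A full description for exact observations on degenerate hypergraphons also remains open.

## APPENDIX A: PROOFS

### 1. Proof of Theorem 1: weak convergence

Call the agents $1,\dots,n$ *roots*, and condition on their labels $\boldsymbol\alpha$. Let $K^N_{1,\dots,n}$ be the law of $(X_0^i,\widetilde Y^i)_{i\le n}$ given the hypergraph. Let $K_{\boldsymbol\alpha}$ be the corresponding conditional law under $Q_n$.

**Reduction to diagrams.** For a root $i$, a word $\mathbf c$ of length $r$, and a square-integrable function $f$ of the variables $\alpha_S$ with $S\subseteq\{0,\dots,r\}$ meeting $[r]$, put
$$\Xi^i_{\mathbf c}(f)=N^{-r/2}\sum_{\mathbf j}f[i,\mathbf j]\prod_{l=1}^r\xi_{c_l}(X_0^{j_l}).$$
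Here $\mathbf j$ runs over tuples of distinct non-roots, and $f[i,\mathbf j]$ is obtained by substituting $(i,\mathbf j)$ for $(0,1,\dots,r)$. Terms with different underlying sets are orthogonal, so $\mathbb E\,\Xi^i_{\mathbf c}(f)^2\le r!\|f\|_2^2$.

In (1), the normalized sum over the last $m-r$ indices differs from $w_r$ by $O(N^{-1/2})$ in $L^2$. Tuples containing another root form a fraction $O(1/N)$. The same orthogonality gives
$$Y^i_{\mathbf c}-\Xi_{\mathbf c}^i(w_r(\alpha_i,\cdot))\to0\quad\text{in }L^2.$$
By (3), it suffices to prove joint convergence of finitely many $\Xi^i_D:=\Xi^i_{\mathbf c}(\phi_D)$ to the variables $G_D$ of the respective agents.

**Moments.** Expand the expectation of a product of such sums. A term vanishes if some vertex is used only once. The terms with a vertex used at least three times contribute $O(N^{-1/2})$. In each remaining term, every vertex is used in exactly two factors.

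For such a term to be nonzero, the two colors at each vertex must agree. Also, each $\phi_{n_S}(\alpha_S)$ with $n_S\ne0$ must be matched by the same function of the same variable in the other factor using those vertices. By connectedness, whole components from different factors are then paired by isomorphisms, and paired private components have the same root. Each such pairing contributes $1+o(1)$.

This is the moment formula for Wick products [16, Ch. 3], so all joint moments converge. For connected diagrams the limits are Gaussian, which gives joint convergence in law. For a general $D$, moment convergence shows that $\Xi_D^i$ differs by $o(1)$ in $L^2$ from the Wick polynomial in the sums of its components. The root states are independent of these sums, and $\widetilde Y^i-Y^i\to0$. Hence $\mathbb E K^N_{1,\dots,n}(g)\to K_{\boldsymbol\alpha}(g)$ for bounded continuous $g$.

**Conditioning on the hypergraph.** Repeat the argument with an independent second copy of the initial states, whose functions $\xi_c$ we treat as $q$ new colors. The two limits use disjoint families of Gaussians and are independent. Thus $\mathbb E K^N_{1,\dots,n}(g)^2\to K_{\boldsymbol\alpha}(g)^2$, and $K^N_{1,\dots,n}\to K_{\boldsymbol\alpha}$ weakly in probability.

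**Passing to ranks.** Let $\boldsymbol\beta$ be uniform on $\mathbb I^n$. Then $i(\boldsymbol\beta)$ is uniform on $[N]^n$ and independent of the hypergraph. By exchangeability, the distance between $K^N_{i(\boldsymbol\beta)}$ and $K_{\alpha_{i(\boldsymbol\beta)}}$ tends to zero in probability.

Moreover, $\alpha_{i(\boldsymbol\beta)}-\boldsymbol\beta\to0$ in probability, and the law of $\alpha_{i(\boldsymbol\beta)}$ is within $O(1/N)$ of uniform in total variation. Lusin's theorem, applied to $\boldsymbol\alpha\mapsto K_{\boldsymbol\alpha}$, lets us replace $K_{\alpha_{i(\boldsymbol\beta)}}$ by $K_{\boldsymbol\beta}$. Integrating over $\boldsymbol\beta$ gives $Q_n^N\to Q_n$. ∎

### 2. Proof of Theorem 1: total variation

Write $\mathbb E_{\rm top}$ for integration over the top coordinate of $w_s$, and put
$$\psi_s(\alpha_1,y)=\mathbb E\big[1-|\mathbb E_{\rm top}\,e^{\mathrm iyw_s}|^2\,\big|\,\alpha_1\big].$$
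Let $\mathbb I_\epsilon$ be the set of labels for which
$$\psi_s(\alpha_1,y)\ge\epsilon\min(1,y^2)\tag{5}$$
holds for all $y\in\mathbb R$ when $1\le s<m$, and for $|y|\le\pi$ when $s=m$.

Almost every label lies in some $\mathbb I_\epsilon$. Indeed, $\psi_m=2(1-\cos y)\,\mathbb E[W(1-W)\mid\alpha_1]$. For $s<m$, the function $w_s$ is Lipschitz, and a nonconstant Lipschitz function of a uniform variable has a law with nonzero absolutely continuous part. So $\psi_s$ is continuous and positive for $y\neq0$. It has a positive lower limit at infinity by the Riemann–Lebesgue and Fatou lemmas. Finally, $\psi_s/y^2$ has a positive limit at zero by Assumption 1.

Fix $x,x'\in\mathbb X_0$. For $\omega=(\omega^1,\omega^2)\in\mathbb R^{2d}$, define
$$\chi_N(\omega)=\mathbb E_H\big[\mathbf 1\{X_0^1=x,\,X_0^2=x'\}\,e^{\mathrm i(\omega^1\cdot Y^1+\omega^2\cdot Y^2)}\big].$$
Let $\Omega_N$ be the set where $\Sigma_N^\top\omega^i\in[-\pi,\pi]^d$ for $i=1,2$.

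**Lemma 1.** *For all $\epsilon,b>0$ there is $C$ such that, for all $N$ and $\omega\in\Omega_N$,*
$$\mathbb E\big[\mathbf 1\{\alpha_1,\alpha_2\in\mathbb I_\epsilon\}\,|\chi_N(\omega)|^2\big]\le C(1+|\omega|)^{-b}.$$

*Proof.* We may assume that $|\omega|$ is large, which forces $N$ to be large. We will find an order of coordinates that produces strong oscillation while all higher orders contribute little.

**Step 1: choice of the order.** Let $\theta^i$ be the symmetric function on $\mathbb X_0^m$ that vanishes at $(x_*,\dots,x_*)$ and whose other values are the entries of $\Sigma_N^\top\omega^i$. Then $|\theta^i|\le\pi$. Up to a term determined by the hypergraph,
$$\omega^i\cdot Y^i=\sum_{|S|=m,\ i\notin S}A_{S\cup i}\,\theta^i(X_S),$$
where $X_S$ lists the initial states in $S$.

Let $\theta^i_\ell$ be obtained from $\theta^i-\mu_0^{\otimes m}(\theta^i)$ by integrating out all but $\ell$ arguments. This removes exactly the words of length greater than $\ell$. By (1) and equivalence of norms in finite dimension,
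$$\|\theta^i_\ell\|_\infty\asymp\max_{|\mathbf c|\le\ell}N^{|\mathbf c|/2-m}|\omega^i_{\mathbf c}|.$$
Set $v_\ell=N^{m-\ell/2}\max_i\|\theta_\ell^i\|_\infty$. Then
$$\max_\ell v_\ell\asymp|\omega|,\qquad v_\ell\le\sqrt N\,v_{\ell+1},\qquad v_m\le2\pi N^{m/2}.$$

Choose $s\in[m]$ maximizing $v_s^{8^s}$, and write $v=v_s$. It follows that
$$v\ge c|\omega|^{8^{-m}},\qquad v_\ell\le v^{1/8}\ \ (\ell>s),\qquad v\le N^{4/7}\ \text{ if }s<m.\tag{6}$$
By symmetry, assume that $i=1$ attains the maximum defining $v_s$.

**Step 2: decomposition.** Let $X'$ be an independent copy of the initial states. Then $|\chi_N|^2$ is the $\mathbb E_H$-expectation of an indicator of the root states times $e^{\mathrm iF}$, where
$$F=\sum_{i=1,2}\sum_SA_{S\cup i}\big(\theta^i(X_S)-\theta^i(X'_S)\big).$$
For $i\notin V$ and $|V|=\ell\le m$, put
$$h^i(V)=w_\ell[V\cup i]\big(\theta_\ell^i(X_V)-\theta^i_\ell(X_V')\big),\qquad g^i(V)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}h^i(V'),$$
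with $h^i(\emptyset)=0$. Möbius inversion gives
$$F=\sum_{i,V}\binom{N-1-|V|}{m-|V|}g^i(V).\tag{7}$$
We have $|g^i(V)|\le C\|\theta^i_{|V|}\|_\infty$. For $j\in V$, integrating out both states of $j$ and all $\alpha_S$ with $j\in S$ sends $h^i(V')$ to $h^i(V'\setminus j)$. It therefore sends $g^i(V)$ to zero.

Let $\eta=v^{-1/2}$ if $s<m$, and $\eta=1$ if $s=m$. Fix $V_0\subseteq[N]\setminus\{1,2\}$ of size $\lfloor\eta N/(2m)\rfloor$. The bounds of Step 1 give $|V_0|\ge cv^{1/m}$ in both cases. Let $\mathcal V$ consist of the $s$-subsets of $[N]\setminus\{1,2\}$ that meet $V_0$ in exactly one point.

Call the variables $\alpha_{V\cup1}$, $V\in\mathcal V$, *free*. Let $\mathcal G$ be generated by all other variables, including the states. Write $F=F_0+F_1+F_2$, where
$$F_1=\sum_{V\in\mathcal V}L_V,\qquad L_V=\binom{N-1-s}{m-s}h^1(V),$$
and $F_2$ is the part of (7) with $|V|>s$ and $V\cap V_0\neq\emptyset$. Each $L_V$ involves only its own free variable. The term $F_0$ is $\mathcal G$-measurable. In particular, $g^2(V)$ involves no free variable when $|V|\le s$, since a free index has $s+1$ elements and omits $2$.

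**Step 3: $F_2$ is small.** Fix $i$, $\ell>s$ and an even $n$. Expand the $n$-th moment of $\sum g^i(V)$, summed over $\ell$-sets meeting $V_0$. In a nonzero term, every vertex used is used at least twice. At least $n$ of the $n\ell$ positions lie in $V_0$. So there are at most $C_n(|V_0|N^{\ell-1})^{n/2}$ nonzero terms. For $s<m$, this gives
$$\|F_2\|_n\le C_n\sqrt\eta\,\max_{\ell>s}v_\ell\le C_nv^{-1/8}.\tag{8}$$
For $s=m$, we have $F_2=0$.

**Step 4: $F_1$ oscillates.** Put
$$\lambda_V=1-|\mathbb E[e^{\mathrm iL_V}\mid\mathcal G]|^2,\qquad\Lambda=\sum_{V\in\mathcal V}\lambda_V,\qquad z=vN^{-s/2}.$$
We have $L_V=y\,w_s[V\cup1]$, where $y$ depends only on the states in $V$ and $|y|\le2z$. Hence $\lambda_V\le4\min(1,z^2)$.

With probability at least $c$, we have $|y|\ge cz$ and $y$ lies in the range of (5). For $s<m$, take states at which $\theta^1_s$ is largest and smallest. For $s=m$, take $X_V$ maximizing $|\theta^1|$ and $X'_V=(x_*,\dots,x_*)$. Consequently, for $\alpha_1\in\mathbb I_\epsilon$,
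$$\mathbb E[\lambda_V\mid\alpha_1]\ge c\min(1,z^2),\qquad\mathbb E[\Lambda\mid\alpha_1]\ge c\,\eta\min(N^s,v^2)\ge cv.$$

Given $\alpha_1$, the $\lambda_V$ of disjoint sets are independent. By symmetry, $\Lambda/|\mathcal V|$ is an average of means over families of $|V_0|$ disjoint members of $\mathcal V$. Jensen's inequality for exponential moments and Hoeffding's bound [22] show that $\Lambda$ falls below half its conditional mean with probability at most $e^{-c|V_0|}$. Thus
$$\mathbb E\big[\mathbf 1\{\alpha_1\in\mathbb I_\epsilon\}\,e^{-\Lambda/2}\big]\le2\exp(-cv^{1/m}).\tag{9}$$

**Step 5: conclusion.** Taylor's formula gives
$$|\mathbb E[e^{\mathrm iF}\mid\mathcal G]|\le\sum_{l<n}|\mathbb E[F_2^le^{\mathrm iF_1}\mid\mathcal G]|+\mathbb E[|F_2|^n\mid\mathcal G].$$
Each $F_2^l$ is a sum of functions of at most $n'=2^mn$ free variables.

Split every factor of $e^{\mathrm iF_1}=\prod_V e^{\mathrm iL_V}$ into its conditional mean and its centered part. This gives an orthogonal decomposition indexed by $\mathcal S\subseteq\mathcal V$, with squared norms $\prod_{V\in\mathcal S}\lambda_V\prod_{V\notin\mathcal S}(1-\lambda_V)$. Only the components with $|\mathcal S|\le n'$ correlate with $F_2^l$. Their total squared norm is at most
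$$2^{n'}\prod_V(1-\lambda_V/2)\le2^{n'}e^{-\Lambda/2}.$$
Hence
$$|\mathbb E[F_2^le^{\mathrm iF_1}\mid\mathcal G]|\le C_n\,e^{-\Lambda/4}\,\mathbb E[F_2^{2l}\mid\mathcal G]^{1/2}.$$

The root labels and states are $\mathcal G$-measurable. By the Cauchy–Schwarz inequality, (8) and (9), the quantity in the lemma is at most $C_nv^{-n/8}$. Taking $n$ large and using (6) proves the lemma. ∎

We now finish the proof of Theorem 1. Let $\chi$ be the analogue of $\chi_N$ under $K_{\alpha_1,\alpha_2}$. Weak convergence gives $\chi_N(\omega)\to\chi(\omega)$ in probability for each $\omega$, and $\Omega_N$ eventually contains every compact set. By Lemma 1 and dominated convergence, followed by $\epsilon\downarrow0$, we have $\chi\in L^2$ almost surely and $\mathbf 1_{\Omega_N}\chi_N\to\chi$ in $L^2(\mathbb R^{2d})$, in probability.

So $\chi$ is the Fourier transform of a density $f\in L^2$. Let $f_N$ be the density of $(\widetilde Y^1,\widetilde Y^2)$ on the event $\{X_0^1=x,X_0^2=x'\}$, given the hypergraph. Parseval's identity on the lattice gives
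$$\|f_N\|_2^2=(2\pi)^{-2d}\int_{\Omega_N}|\chi_N|^2\to\|f\|_2^2.$$
Together with weak convergence, this yields $f_N\to f$ in $L^2$, in probability. The total masses agree, so convergence also holds in $L^1$. Summing over $x,x'$ gives $\|K^N_{1,2}-K_{\alpha_1,\alpha_2}\|_{\rm TV}\to0$ in probability.

The passage to ranks works as before, now with Lusin's theorem in the separable space $L^1$. Finally, $Q_2$ has a density with respect to a product measure, so it is absolutely continuous with respect to the product of its marginals. ∎

### 3. Proof of Theorem 2

Define
$$\bar\nu^{N,i}(\mathbf x)=N^{-m}\sum_{\mathbf j\in[N]^m}\overline W(\alpha_i,\alpha_{j_1},\dots,\alpha_{j_m})\,\delta_{(x_{j_1},\dots,x_{j_m})}.$$
For every hypergraphon,
$$\delta_N:=\max_{\mathbf x\in\mathbb X^N}\frac1N\sum_i\|\nu^{N,i}(\mathbf x)-\bar\nu^{N,i}(\mathbf x)\|\to0\quad\text{in probability.}\tag{10}$$
Indeed, on choosing signs, $\delta_N$ is a maximum of $e^{O(N)}$ affine functions of the $A_e$. Given the labels, each has mean $O(1/N)$ and changes by $O(N^{-|S|})$ when one $\alpha_S$ with $|S|\ge2$ changes. The bounded differences inequality bounds the probability that it exceeds $\epsilon$ by $e^{-c\epsilon^2N^2}$ for large $N$. A union bound gives (10).

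Fix a sequence of samples along which (10), the conclusions of Theorem 1, and $\sup_\beta|\alpha_{i(\beta)}-\beta|\to0$ hold. From now on, expectations in the finite games are conditional on the sample.

Given initial states $\mathbf x$ and plans $\mathbf a$ with empirical measure $M^N$, let $J_i^N(b;\mathbf x,\mathbf a)$ be the payoff of agent $i$ when it replaces its plan by $b$.

**Lemma 2.** *Uniformly in $\mathbf x$ and $\mathbf a$,*
$$\frac1N\sum_i\max_{b\in\mathbb A}\big|J_i^N(b;\mathbf x,\mathbf a)-J((\alpha_i,x_i,b);M^N)\big|\le C(\delta_N+N^{-1/2}).$$

*Proof.* Let $\hat X^j$ be independent versions of $X^{(\alpha_j,x_j,a_j)}$ under $M^N$. Put $e_{j,t}=\mathbb E\|\nu^{N,j}(\hat{\mathbf X}_t)-\nu_t^{\alpha_j}\|$. The measure $\bar\nu^{N,j}(\hat{\mathbf X}_t)$ has mean $\nu_t^{\alpha_j}+O(1/N)$, and its entries have variance $O(1/N)$. So the average $\bar e_t$ of the $e_{j,t}$ is at most $\delta_N+CN^{-1/2}$.

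Fix $i$ and $b$. Couple the true system to $\hat{\mathbf X}$, using a maximal coupling for each agent's transition while its two histories agree. Let $\mathsf d_t$ be the expected fraction of agents whose histories differ, always counting $i$. Changing a fraction $\mathsf d$ of the states moves each $\nu^{N,j}$ by at most $2m\mathsf d$. Hence
$$\mathsf d_0=1/N,\qquad\mathsf d_{t+1}\le\mathsf d_t+C(\mathsf d_t+\bar e_t).$$
It follows that $\mathbb E\|\nu^{N,i}_t-\nu_t^{\alpha_i}\|\le e_{i,t}+C(\delta_N+N^{-1/2})$.

Now couple $X^i$ to $X^{(\alpha_i,x_i,b)}$ in the same way. The payoff difference is at most $C\sum_t\mathbb E\|\nu^{N,i}_t-\nu_t^{\alpha_i}\|$. Averaging over $i$ proves the claim. ∎

A limit policy $\pi_N$ induces a profile: agent $i$ draws $\beta$ uniformly from $\{\beta:i(\beta)=i\}$, and then draws a plan from $\pi_N(\cdot\mid\beta,X_0^i,\widetilde Y^i)$. Every profile arises in this way, because $\beta$ determines $i$ and then $\widetilde Y^i$ determines $\nu_0^{N,i}$. The set of limit policies is sequentially weak* compact in $L^\infty(Q_1)$.

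**Lemma 3.** *If $\pi_N\to\pi$ weak\*, the induced profiles satisfy $M^N\to M^\pi$ in law and $\Delta_N\to\Delta(\pi)$.*

*Proof.* For continuous $f$, put $f_N(\tau)=\sum_af(\alpha,x,a)\,\pi_N(a\mid\tau)$, and define $f_\infty$ from $\pi$ in the same way. Conditional independence of the plans and convergence of the labels give $M^N(f)-\Gamma^N(f_N)\to0$ in $L^2$.

Let $g$ be bounded and continuous on the type space. The functions $(f_N-g)^{\otimes2}$ converge weak* in $L^\infty(Q_1\otimes Q_1)$, because product functions span a dense subspace of $L^1$. The second part of Theorem 1 therefore gives
$$\mathbb E\,\Gamma^N(f_N-g)^2=Q_2^N\big((f_N-g)^{\otimes2}\big)\to\mathbb E\,\Gamma(f_\infty-g)^2\le\|f_\infty-g\|^2_{L^2(Q_1)}.$$
The right side can be made arbitrarily small. By the first part of Theorem 1 and the method of moments, finitely many variables $\Gamma^N(g)$ converge jointly in law to the $\Gamma(g)$. Hence $M^N\to M^\pi$ in law.

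Suppose also that $\hat\pi_N\to\hat\pi$ weak*. Draw a second family of plans from the same types, with outcome $\hat M^N$. The same argument gives $(M^N,\hat M^N)\to(M^\pi,M^{\hat\pi})$ in law. By Lemma 2 and continuity of $J$, the average payoff from the unilateral deviations to $\hat\pi_N$ is
$$\mathbb E\int J(z;M^N)\,\hat M^N(dz)+o(1)\to\mathbb E\int J(z;M^\pi)\,M^{\hat\pi}(dz).$$
This includes the undeviated payoff, with $\hat\pi_N=\pi_N$. Constant sequences $\hat\pi_N$ give $\liminf\Delta_N\ge\Delta(\pi)$. Representing the agents' best responses by $\hat\pi_N$ and extracting a weak* limit gives $\limsup\Delta_N\le\Delta(\pi)$. ∎

Part (i) follows from Lemma 3 and compactness. Each finite game has a Nash equilibrium by Nash's theorem, so an IHE exists.

For part (ii), the choice $\pi_N=\pi$ gives $\Delta_N\to0$ and the required outcome. Let $B$ be the set of agents who can gain more than $\sqrt{\Delta_N}$, so that $|B|\le\sqrt{\Delta_N}\,N$. Replace their policies by a Nash equilibrium of the finite game among them, with all other policies held fixed.

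Couple the old and new systems as in Lemma 2, now with $\mathsf d_0=|B|/N$ and $\mathsf d_{t+1}\le C\mathsf d_t$. The payoff of any agent outside $B$, under any policy of its own, changes by $O(|B|/N)$. The outcome also changes by $O(|B|/N)$. Every agent can now gain at most $C\sqrt{\Delta_N}$. ∎

### 4. Proof of Theorem 3

Write $U_i=U_0^i$. The payoff of agent $i$ in $\mathsf C(\kappa,h)$ is
$$\mathbb E[\kappa U_i\bar U_i-U_i^2/2],\qquad\bar U_i=\frac1N\sum_j\gamma_{ij}U_j,$$
where $\gamma_{ij}\in[0,1/\rho]$ is proportional to the number of hyperedges containing $i$ and $j$. The matrix $\gamma$ is symmetric with zero diagonal. By (10), for all actions,
$$\frac1N\sum_i|\bar U_i-\bar U|\le\delta_N/\rho.\tag{11}$$

Choose $\xi_1$ odd and $\xi_2$ even on $\{-1,0,1\}$. For $\mathbf c=(1,2,\dots,2)$, the statistic $Y^i_{\mathbf c}$ then changes sign when all initial states do.

**Lemma 4.** *Let $\overline W\equiv\rho$. Let $f$ be an odd continuous function of such a coordinate $Y_{\mathbf c}$, with $|f|\le1$. On typical hypergraphs, $\mathsf C(\kappa,h)$ has pure Nash equilibria with*
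$$\liminf_N\operatorname{Var}\bar U\ge\mathbb E\,\Gamma(f)^2-\kappa^{-1}\mathbb Ef^2-2h.$$

*Proof.* Put $\Phi=\frac1N\sum_i\mathbb E[U_i\bar U_i-U_i^2/\kappa]$. Since $\gamma$ is symmetric, $\kappa N\Phi/2$ is an exact potential [23].

Call a pure policy odd if its action changes sign when all initial states do. Against odd policies, the conditional expectation of $\bar U_i$ given the observation of $i$ is odd. So there is an odd best response, obtained by breaking ties toward zero. A maximizer of $\Phi$ among the finitely many odd profiles is therefore a Nash equilibrium, and it has $\mathbb E\bar U=0$.

By (11), uniformly over profiles,
$$\Phi=\mathbb E\bar U^2-\frac1{\kappa N}\sum_i\mathbb EU_i^2+o(1).$$
So the maximizer has $\operatorname{Var}\bar U\ge\Phi-o(1)$. Compare it with the odd profile that rounds $f(Y^i)$ toward zero on the grid. By the first part of Theorem 1, this profile has $\liminf\Phi\ge\mathbb E\,\Gamma(f)^2-2h-\kappa^{-1}\mathbb Ef^2$. ∎

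**Part (ii).** For $W_p$ we have $w_1=(\rho/p)\mathbf 1\{\alpha_{\{0,1\}}\le p\}$. By (4),
$$Y_{(1)}/\rho=G+\sqrt{1/p-1}\,Z,$$
with a public $G$ and a private $Z$, both standard Gaussian. Take $f=\sin(\epsilon Y_{(1)}/\rho)$. As $\epsilon\to0$,
$$\epsilon^{-2}\big(\mathbb E\,\Gamma(f)^2-\kappa^{-1}\mathbb Ef^2\big)\to1-\frac1{\kappa p}>0.$$
Fix a small $\epsilon$ and apply Lemma 4.

**Part (i).** The observation of $i$ depends only on the initial states in its closed neighborhood in the graph $\{\{i,j\}:\alpha_{\{i,j\}}\le p\}$. Let $\Pi_i$ be conditional expectation given those states. For typical hypergraphs, the largest closed neighborhood has size $p_NN$ with $p_N\to p$.

We use the variance drop argument of [24]. For any square-integrable $g$,
$$\frac1N\sum_i\operatorname{Var}(\Pi_ig)\le p_N\operatorname{Var}g.\tag{12}$$
To see this, first condition $g$ on all initial states and take its orthogonal Hoeffding decomposition. A component involving the state of $j$ survives $\Pi_i$ only if $i$ is in the closed neighborhood of $j$.

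Let $b_i$ be $\kappa\,\mathbb E[\bar U_i\mid X_0^i,\nu_0^{N,i}]$ truncated to $[-1,1]$, and let $\bar b$ be the average of the $b_i$. Thus $b_i$ is the best response among all real actions in $[-1,1]$. An action $u$ loses at least $(u-b_i)^2/2$ relative to $b_i$, and the best grid action loses at most $h^2/8$. Therefore
$$\mathbb E(\bar U-\bar b)^2\le\frac1N\sum_i\mathbb E(U_i-b_i)^2\le2\Delta_N+h^2/4.\tag{13}$$

Next, $\operatorname{Var}\bar b=\frac1N\sum_i\operatorname{Cov}(b_i,\Pi_i\bar b)$. The Cauchy–Schwarz inequality and (12) give $\operatorname{Var}\bar b\le\frac{p_N}N\sum_i\operatorname{Var}b_i$. Truncation and conditioning do not increase variance. So (11) and a second use of (12) yield
$$\operatorname{Var}\bar b\le\frac{p_N\kappa^2}N\sum_i\operatorname{Var}(\Pi_i\bar U)+o(1)\le(\kappa p)^2\operatorname{Var}\bar U+o(1).$$
With (13), this gives $\mathrm{sd}(\bar U)\le\kappa p\,\mathrm{sd}(\bar U)+h/2+o(1)$. ∎

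### 5. Proof of Theorem 4

For $L\ge1$, let $g_L(x)=2L(1-Lx)_+$. This function is Lipschitz on $\mathbb I$, with mean $1$, maximum $2L$ and variance $4L/3-1$. Let $k_*$ be the number of sets $S\subseteq[k]$ with $2\le|S|\le m$. For $L\ge2$, put
$$\rho=\frac1{2L^m},\qquad W'=\frac\rho{k_*}\sum_{2\le|S|\le m}g_{L^{|S|-1}}(\alpha_S).$$
Define $W$ by using $g_{L^m}$ instead in the terms with $|S|=s$.

Then $W'\le1/L$ and $W\le1$. Both satisfy Assumption 1 and have vertex marginal $\rho$. They agree after the coordinates of order $s$ are integrated out. All constants below depend only on $k$.

**Part (i).** Let $\mathbf c=(1,2,\dots,2)$ have length $s$. By (3), $\mathbb EY_{\mathbf c}^2\le s!\,\mathbb Ew_s^2\le k!\,\rho$.

Consider the diagrams whose only nonzero integer is $n_{[s]}$. They are connected and public. Their contribution to (2) is a Gaussian independent of the rest of the series. By (3), its variance is at least
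$$\frac{\rho^2}{k_*^2}\Big(\frac{4L^m}3-1\Big)\ge\frac\rho{6k_*^2}.$$
Thus $\hat Y=Y_{\mathbf c}/\sqrt{k!\rho}$ satisfies $\mathbb E\hat Y^2\le1$ and equals $aG$ plus an independent variable, where $G$ is a public standard Gaussian and $a^2\ge1/(6k_*^2k!)$.

For $f=\sin\hat Y$, Gaussian integration by parts gives
$$\mathbb E[G\,\Gamma(f)]=\mathbb E[Gf]=a\,\mathbb E\cos\hat Y\ge a/2.$$
Hence $\mathbb E\,\Gamma(f)^2\ge c_0:=1/(24k_*^2k!)$. Lemma 4, with $\kappa=4/c_0$ and $h\le c_0/8$, gives pure Nash equilibria with $\liminf\operatorname{Var}\bar U\ge c_0/2$, for every $L$.

**Part (ii).** Call a diagram on $V$ *full* if $n_{V\cup\{0\}}\neq0$. Full diagrams are connected and private. For $W'$, write $Y_{\mathbf c}=Z_{\mathbf c}+E_{\mathbf c}$, where $Z_{\mathbf c}$ collects the full diagrams in (2). The $Z_{\mathbf c}$ are independent Gaussians.

For a word of length $r$, (3) gives
$$\operatorname{Var}Z_{\mathbf c}\ge\|w_r-\mathbb E_{\rm top}w_r\|_2^2\ge c\rho^2L^r,\qquad\mathbb EE_{\mathbf c}^2\le r!\,\|\mathbb E_{\rm top}w_r\|_2^2\le C\rho^2L^{r-1}.$$
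For $r<m$, these bounds follow from the variances of the functions $g$. For $r=m$, use also $\mathbb E[W'(1-W')]\ge\rho/2=\rho^2L^m$.

Condition on all Gaussians except those of full diagrams with at least $r$ vertices. This fixes the public noise, the signals of length less than $r$, and the $E_{\mathbf c}$ of length $r$. The signals of length $r$ then have the law of $(Z_{\mathbf c})_{|\mathbf c|=r}$ shifted by $(E_{\mathbf c})_{|\mathbf c|=r}$. The expected total variation distance caused by this shift is $O(L^{-1/2})$.

By induction on $r$, the joint law of the public noise and $\tau$ is within $O(L^{-1/2})$ in total variation of a product law with the same public marginal. For every measurable $|f|\le1$, it follows that
$$\operatorname{Var}\Gamma(f)=\mathbb E\big[f(\tau)\,(\Gamma(f)-\mathbb E\,\Gamma(f))\big]\le CL^{-1/2}.$$
By Lemma 3 and compactness, every subsequential limit of $\bar U$, under any profiles, has the law of such a $\Gamma(f)$. Taking $L$ large completes the proof. ∎

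## REFERENCES

1. M. Huang, R. P. Malhamé and P. E. Caines, "Large population stochastic dynamic games," Commun. Inf. Syst. 6 (2006).
2. J.-M. Lasry and P.-L. Lions, "Mean field games," Jpn. J. Math. 2 (2007).
3. F. Parise and A. Ozdaglar, "Graphon games: A statistical framework for network games and interventions," arXiv:1802.00080.
4. K. Cui and H. Koeppl, "Learning graphon mean field games and approximate Nash equilibria," ICLR (2022).
5. H. Amini, Z. Cao, G. Dayanıklı, M. Laurière, K. Shao and A. Sulem, "Extended graphon mean-field games in discrete time," arXiv:2609.04737.
6. K. Cui, W. R. KhudaBukhsh and H. Koeppl, "Hypergraphon mean field games," arXiv:2203.16223.
7. G. Elek and B. Szegedy, "A measure-theoretic approach to the theory of dense hypergraphs," Adv. Math. 231 (2012).
8. Y. Zhao, "Hypergraph limits: A regularity approach," Random Struct. Algorithms 47 (2015).
9. N. Ayi, N. Pouradier Duteil and D. Poyato, "Mean-field limit of non-exchangeable multi-agent systems over hypergraphs with unbounded rank," arXiv:2406.04691.
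10. D. Lacker, "On the convergence of closed-loop Nash equilibria to the mean field game limit," Ann. Appl. Probab. 30 (2020).
11. D. Lacker and L. Le Flem, "Closed-loop convergence for mean field games with common noise," arXiv:2107.03273.
12. L. Campi and M. Fischer, "Correlated equilibria and mean field games: A simple model," arXiv:2004.06185.
13. G.-M. Angeletos, "Idiosyncratic sentiments and coordination failures," MIT working paper (2008).
14. Y. Mitkov, "Private sunspots in games of coordinated attack," Theor. Econ. 20 (2025).
15. S. Janson and K. Nowicki, "The asymptotic distributions of generalized U-statistics with applications to random graphs," Probab. Theory Relat. Fields 90 (1991).
16. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
17. G. Kaur and A. Röllin, "Higher-order fluctuations in dense random graph models," arXiv:2006.15805.
18. B. B. Bhattacharya, P. Diaconis and S. Mukherjee, "Universal limit theorems in graph coloring problems with connections to extremal combinatorics," arXiv:1310.2336.
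19. R. Berkowitz, "A local limit theorem for cliques in G(n,p)," arXiv:1811.03527.
20. A. Sah, M. Sawhney and D. G. Zhu, "Local limit theorem for joint subgraph counts," arXiv:2412.09535.
21. P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," Math. Oper. Res. 10 (1985).
22. W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc. 58 (1963).
23. D. Monderer and L. S. Shapley, "Potential games," Games Econ. Behav. 14 (1996).
24. M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," IEEE Trans. Inf. Theory 53 (2007).
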